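# Sharp Gevrey Regularity of Discrete Shocks for Hyperbolic Equations with Random Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a numerically captured shock is in its random data, uniformly in the mesh size. The question comes from the deep learning based discontinuous Galerkin method (D2GM), which relies on the discrete solution being smoother than the exact one. For analytic monotone schemes, the numerical solution of a random Riemann problem converges exponentially, in the frame of the shock, to a profile that is analytic in space and Gevrey of order two in the data. No arithmetic condition on the shock speed is needed. The order two is sharp for the upwind scheme applied to Burgers' equation: for almost every right state, the dependence on the left state has a smaller Gevrey order on no interval. For the right state zero it is nowhere analytic. The regularity implies that three hidden layers with polylogarithmically many neurons suffice to make the D2GM loss small, whatever the number of random variables.

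## 1 Introduction

Uncertainty in the states on either side of a shock makes its position uncertain. The solution is then discontinuous in the random variables as well as in space. Chen, Jin and Lyu [4] address this by training a network on the residual of a shock capturing scheme, whose solution is smooth. Their consistency theorem uses $C^1$ regularity on a fixed mesh and gives no bound on the network size. The same principle appears in Jin and Ma [11] for linear equations, with derivative bounds that grow exponentially in the number of time steps. This leaves a basic question: how much of the smoothness survives mesh refinement?

Uniform bounds can only hold in a frame that moves with the shock. For the exact solution, Li, Liu and Shu [13] proved that such a shift restores smoothness in the random variable away from the shock. For a scheme, the relevant object is the discrete shock profile. Its existence for monotone schemes goes back to Jennings [10] and was extended to irrational speeds by Fan [8] and Serre [17]. These profiles are known to be Lipschitz in space, with exponential tails; see [9, Theorem 2.2]. For systems, Liu and Yu [14] treat weak shocks with Diophantine speeds, and the profiles may depend discontinuously on the speed in the BV norm [1]. Stability of stationary profiles is studied in [5]. We know of no sharp result on the regularity of scalar profiles in their end states.

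For neural networks, De Ryck and Mishra [6] and Cao, Li and Li [2] obtain sizes polynomial in the inverse accuracy or mesh size. They allow more general data than we do, and they do not consider the discrete residual loss.

In this work we answer the question for Riemann data that produce one shock.

- The discrete shock is holomorphic in a strip in space, and its derivatives of order $k$ in the data are at most $C^{k+1}(k!)^2$ (Theorem 3.3).
- For the upwind scheme and Burgers' equation, the power of $k!$ cannot be lowered (Theorem 4.1).
- For the stochastic Burgers example of [4], under the CFL condition, $O(\log^5(1/(h\delta)))$ neurons give a loss $O(\delta)$ on a mesh of size $h$ (Theorem 5.1).

Several tools are borrowed. We use the standard Hamilton–Jacobi form of a monotone scheme, and a Foster–Lyapunov weight as in the theory of Markov chains. The lower bound uses Hartogs' subharmonicity argument. Its strategy, which is to rule out an entire connecting orbit, is in the spirit of Ushiki [19]. Non-analytic dependence on a rotation number is familiar from KAM theory [3], but no small divisors occur here.

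Section 2 fixes the setting. Section 3 proves the regularity and Section 4 its sharpness. Section 5 treats the network size, and Section 6 concludes.

## 2 Discrete shocks with random data

This section introduces the scheme and the loss, and rewrites the scheme in the frame of the shock. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### 2.1 Scheme and loss function

Consider $u_t+f(u)_x=0$ with initial value $u_-(z)$ for $x<0$ and $u_+(z)$ for $x>0$. The parameter $z$ ranges over a compact box $Z\subset\mathbb R^m$, on which $u_\pm$ are real analytic and $[u]:=u_--u_+\ne0$. We take $z$ to be an affine function of a random vector $\omega\in\mathbb R^s$. The stochastic Burgers example of [4] has $m=1$, $u_+=0$ and $u_-=z=1+\epsilon\sum_i\omega_i$.

Fix $\lambda=\Delta t/h$ and a consistent, locally Lipschitz numerical flux $\hat f$. With piecewise constant elements the scheme is

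$$
\mathcal R_j^n[U]:=\frac{U_j^{n+1}-U_j^n}{\Delta t}+\frac{\hat f(U_j^n,U_{j+1}^n)-\hat f(U_{j-1}^n,U_j^n)}{h}=0,
$$

where $U_j^0=u_-$ for $j\le0$ and $U_j^0=u_+$ for $j>0$. For a network $\mathcal N(t,x,\omega)$, let $\mathcal N_j^n$ be its value at $t=n\Delta t$, $x=(j-\frac12)h$, replaced by $U_j^0$ when $n=0$. The fully discrete D2GM loss is

$$
\mathcal L(\mathcal N)=\Big(\mathbb E\;h\,\Delta t\sum_{0\le n\Delta t<1}\ \sum_{|jh|\le1}|\mathcal R_j^n[\mathcal N]|^2\Big)^{1/2}.
$$

### 2.2 Assumptions

Put $V_j^n=(U_j^n-u_+)/[u]$ and

$$
G(a,b;z)=\frac{\lambda}{[u]}\Big(\hat f(u_++[u]a,\,u_++[u]b)-f(u_+)\Big),\qquad \eta(z)=G(1,1;z).
$$

Thus $G(0,0;z)=0$, and $\eta$ is the shock speed in cells per time step. On $[0,1]^2\times Z$ we assume:

- **(A1)** $G$ is the restriction of a real analytic function, also denoted by $G$, and $\eta>0$.
- **(A2)** $A_{-1}:=G_a\ge0$, $A_1:=-G_b\ge0$ and $A_0:=1-G_a+G_b>0$.
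- **(A3)** $G(p,p;z)\le\eta p-c\,p(1-p)$ for some $c>0$.

Condition (A2) is monotonicity with a strict CFL condition, and it implies $\eta<1$. Condition (A3) combines the strict entropy conditions of Oleinik and Lax. The shock may have any strength.

### 2.3 The frame of the shock

Write $DP(\xi)=P(\xi-1)-P(\xi)$ and $\mathbf DP(\xi)=(DP(\xi),DP(\xi+1))$. Define

$$
(\mathcal TP)(\xi-\eta)=P(\xi)+G(\mathbf DP(\xi);z),\qquad P_0(\xi)=\max(-\xi,0),\qquad P_n=\mathcal T^nP_0 .
$$

Summing the scheme over the cells to the right of $j$ gives $\sum_{i>j}V_i^n=P_n(j-n\eta)$. Hence

$$
V_j^n=DP_n(j-n\eta). \tag{2.1}
$$

The functions $0$ and $-\xi$ are fixed by $\mathcal T$, also for complex $z$. For two functions $P$ and $\tilde P$,

$$
(\mathcal TP-\mathcal T\tilde P)(\xi-\eta)=\sum_{k=-1}^1\bar A_k\,(P-\tilde P)(\xi+k), \tag{2.2}
$$

where $\bar A_k$ is the mean of $A_k$ on the segment from $\mathbf D\tilde P(\xi)$ to $\mathbf DP(\xi)$.

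## 3 Regularity

We first localize the iterates and show that $\mathcal T$ contracts a weighted norm. The regularity then follows by iterating on shrinking complex domains.

**Lemma 3.1.** *Uniformly in $n$ and $z\in Z$, one has $0\le DP_n\le1$ and $0\le P_n-P_0\le Ce^{-c|\xi|}$.*

*Proof.* By (A2) and (2.2), $\mathcal T$ preserves order among functions with $0\le DP\le1$. This condition means $P\le P(\cdot-1)\le P+1$. It is preserved because $\mathcal T$ commutes with translations and with adding constants. Comparison with $0$ and $-\xi$ gives $P_n\ge P_0$.

For $0<\epsilon\le1$ let $\bar P=\epsilon^{-1}\log(1+e^{-\epsilon\xi})$ and $p=-\bar P'$. Then $\bar P''=\epsilon p(1-p)$, and $p(1-p)$ changes by a bounded factor under bounded shifts. Taylor's formula gives

$$
(\mathcal T\bar P-\bar P)(\xi-\eta)=G(p,p)-\eta p+O(\epsilon p(1-p)).
$$

By (A3) this is nonpositive for small $\epsilon$. Therefore $P_n\le\bar P\le P_0+\epsilon^{-1}e^{-\epsilon|\xi|}$. ∎

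Call a pair $\alpha=(\alpha_-,\alpha_+)$ of positive numbers *admissible* if, for all $z\in Z$,

$$
\sum_kA_k(1,1;z)e^{\alpha_-(k+\eta)}<1,\qquad \sum_kA_k(0,0;z)e^{-\alpha_+(k+\eta)}<1. \tag{3.1}
$$

We have $\sum_k A_k=1$ and $\sum_k(k+\eta)A_k(p,p)=\eta-\frac{d}{dp}G(p,p)$. By (A3) the last quantity is positive at $p=0$ and negative at $p=1$. So all small pairs are admissible. Put

$$
w_\alpha(\xi)=\min\big(e^{\alpha_-\operatorname{Re}\xi},e^{-\alpha_+\operatorname{Re}\xi}\big).
$$

For real $x$, let $J(x)\subset[0,1]^2$ be the closed convex hull of all values $\mathbf DP_n(x;z)$ with $n\ge0$ and $z\in Z$. By Lemma 3.1, $J(x)$ shrinks to $(1,1)$ as $x\to-\infty$ and to $(0,0)$ as $x\to+\infty$.

**Lemma 3.2.** *Let $\alpha$ be admissible. There are $\varepsilon>0$, $q<1$ and a function $W$ with $cw_\alpha\le W\le Cw_\alpha$ such that*

$$
\sum_k|A_k(a,b;z)|\,W(x+k)\le q\,W(x-\operatorname{Re}\eta(z)) \tag{3.2}
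$$

*whenever $x\in\mathbb R$, $(a,b)\in\mathbb C^2$ is within $\varepsilon$ of $J(x)$, and $z\in\mathbb C^m$ is within $\varepsilon$ of $Z$.*

*Proof.* First take $(a,b)\in J(x)$ and $z\in Z$. Put $y=x-\eta$ and $Lw=\sum_kA_kw(y+\eta+k)$. Choose $R$ and $q_0<1$ such that the sums in (3.1), formed with these $A_k$, are at most $q_0$ for $y\le-R$ and for $y\ge R$ respectively. Let

$$
W_0(y)=\min\big(1,e^{\alpha_-(y+R)},e^{-\alpha_+(y-R)}\big).
$$

Then $LW_0\le q_0W_0(y)$ for $|y|\ge R$, and $LW_0\le1=W_0(y)$ for $|y|\le R$.

Choose $\gamma>0$ such that $A_0e^{\gamma\eta}\ge2$ on $[0,1]^2\times Z$. Let $\chi\ge0$ be continuous, compactly supported, and equal to $e^{\gamma y}$ on $[-R-2,R+2]$. Then $L\chi\ge2\chi(y)$ for $|y|\le R$. For small $\delta>0$, the function $W=W_0-\delta\chi$ is comparable to $w_\alpha$ and satisfies

$$
LW\le(1-\delta e^{-\gamma R})W(y)\quad(|y|\le R),\qquad LW\le\tfrac{1+q_0}2W(y)\quad(|y|\ge R).
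$$

The $A_k$ and $\log W$ are uniformly continuous. So (3.2) holds on a complex neighborhood, with a slightly larger $q<1$. ∎

Set $W(\xi)=W(\operatorname{Re}\xi)$ for complex $\xi$. Suppose that $\mathbf DP(\xi)$ and $\mathbf D\tilde P(\xi)$ are within $\varepsilon$ of $J(\operatorname{Re}\xi)$. By convexity, (2.2) and (3.2) give

$$
|P-\tilde P|\le MW\ \text{ at }\xi,\ \xi\pm1\quad\Longrightarrow\quad|\mathcal TP-\mathcal T\tilde P|\le qMW\ \text{ at }\xi-\eta. \tag{3.3}
$$

The next theorem is the regularity result. We write $S_\rho=\{|\operatorname{Im}\xi|\le\rho\}$ and $H=\mathbf 1_{\{\operatorname{Re}\xi<0\}}$.

**Theorem 3.3.** *Assume (A1)–(A3) and let $\alpha$ be admissible. Then $P_n$ converges to a fixed point $P$ of $\mathcal T$. For some $C$, $\rho>0$ and $q<1$, the profile $\phi=DP$ has the following properties.*

*(a) For all $n$, $j$ and $z\in Z$, one has $|V_j^n-\phi(j-n\eta;z)|\le Cq^nw_\alpha(j-n\eta)$.*

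*(b) The profile is holomorphic in $\xi$ near $S_\rho$ and smooth in $z$. For every multi-index $\beta$,*

$$
|\partial_z^\beta(\phi-H)(\xi;z)|\le C^{|\beta|+1}(|\beta|!)^2\,w_\alpha(\xi)\qquad(\xi\in S_\rho,\ z\in Z).
$$

*(c) Suppose $z=(\eta,\nu)\in\mathbb R^2$, the first coordinate being the speed. Then all $\partial_\eta^k\phi$ extend holomorphically in $\nu$ to one complex neighborhood of the range of $\nu$, with the same bounds.*

*Proof. Step 1: convergence.* The difference $P_1-P_0$ is bounded and has compact support. By (3.3), $|P_{n+1}-P_n|\le Cq^nW$. So $P_n$ converges to a continuous fixed point $P$, and (2.1) gives (a). Using an admissible $\alpha'$ with $\alpha'_\pm>\alpha_\pm$, we also get $|P-P_0|\le Cw_{\alpha'}$. In particular $P$ is uniformly continuous.

*Step 2: a holomorphic approximate fixed point.* Fix $z_0\in Z$. Let $Q$ be the convolution of $P(\cdot\,;z_0)$ with the Gaussian density of standard deviation $r\le1$. It is entire. For imaginary shifts of size at most $r$, the Gaussian keeps integral $1$ and its modulus grows by at most $e^{1/2}$. Therefore

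$$
\sup_{\xi\in S_r}|Q(\xi)-P(\operatorname{Re}\xi;z_0)|\to0\qquad(r\to0).
$$

Moreover, on $S_r$ and uniformly in $r$, we have $Q=O(w_{\alpha'})$ for $\operatorname{Re}\xi\ge0$ and $Q+\xi=O(w_{\alpha'})$ for $\operatorname{Re}\xi\le0$. Define

$$
\Omega_n=\{(\xi,z)\in\mathbb C^{1+m}:\ |z-z_0|<r,\ \ |\operatorname{Im}\xi|+n|\operatorname{Im}\eta(z)|<r\}.
$$

On $\Omega_1$, the residual $\mathcal TQ-Q$ tends to zero uniformly as $r\to0$, because $P(\cdot\,;z_0)$ is a fixed point. It is also $O(w_{\alpha'})$ uniformly in $r$, because $0$ and $-\xi$ are fixed points.

Choose $\delta>0$ with $8\delta\sup W\le(1-q)\varepsilon$. Since $w_{\alpha'}/W\to0$ at infinity, we can fix $r<\varepsilon$ so small that $|\mathcal TQ-Q|\le\delta W$ on $\Omega_1$, and that $\mathbf DQ(\xi)$ is within $\varepsilon/2$ of $J(\operatorname{Re}\xi)$ on $S_r$.

*Step 3: iteration.* If $(\xi,z)\in\Omega_{n+1}$, then $(\xi+\eta(z)+k,z)\in\Omega_n$ for every integer $k$. Induction with (3.3) shows that $Q_n=\mathcal T^nQ$ is holomorphic on $\Omega_n$, that $\mathbf DQ_n$ is within $\varepsilon$ of $J$ there, and that

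$$
|Q_{n+1}-Q_n|\le\delta q^nW\qquad\text{on }\Omega_{n+1}. \tag{3.4}
$$

Indeed, by the choice of $\delta$, all these increments together move $\mathbf DQ$ by at most $\varepsilon/2$. For real $\xi$ and $z\in Z$ with $|z-z_0|<r$, (3.3) also gives $|Q_n-P_n|\le Cq^nW$. Hence

$$
P=Q+\sum_{n\ge0}(Q_{n+1}-Q_n). \tag{3.5}
$$

*Step 4: derivatives.* Let $\xi\in S_{r/2}$ and let $z\in Z$ with $|z-z_0|\le r/2$. The polydisc of radius $c/(n+1)$ about $z$ lies in the corresponding slice of $\Omega_{n+1}$. Cauchy's estimate and (3.4) give, with $k=|\beta|$,

$$
\sum_n|\partial_z^\beta(Q_{n+1}-Q_n)|\le\delta\,k!\,c^{-k}W\sum_n(n+1)^kq^n\le\frac{\delta\,(k!)^2}{c^k(1-q)^{k+1}}\,W .
$$

Together with (3.5) and the compactness of $Z$, this proves (b). In case (c), the condition on $\operatorname{Im}\eta$ in $\Omega_n$ does not involve $\nu$. The same estimate therefore holds for complex $\nu$ near $\nu_0$, and the local extensions agree by the identity theorem. ∎

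**Remark 3.4.** None of the constants depends on $h$. The second factorial has a simple origin. A complex change of the speed moves the shock frame by $n\operatorname{Im}\eta$ in $n$ steps, so the $n$-th correction in (3.5) is controlled only on a disc of radius about $1/n$.

## 4 Sharpness for Burgers' equation

We now show that the second factorial is really present. Let $f(u)=u^2/2$ and $\nu_\pm=\lambda u_\pm$, with $0\le\nu_+<\nu_-<1$. On these states the Godunov and upwind fluxes agree, and

$$
G(a)=\eta a-\kappa a(1-a),\qquad \eta=\tfrac12(\nu_-+\nu_+),\qquad\kappa=\tfrac12(\nu_--\nu_+).
$$

Assumptions (A1)–(A3) hold, and the profile satisfies

$$
\phi(\xi-\eta)=\phi(\xi)-G(\phi(\xi))+G(\phi(\xi-1)). \tag{4.1}
$$

We use the coordinates $(\eta,\nu_+)$, so that $\partial_\eta=(2/\lambda)\partial_{u_-}$. A map $F$ is *Gevrey of order $\sigma$* on an interval if $\|F^{(k)}\|\le C^{k+1}(k!)^\sigma$ on each compact subinterval. Order one means analytic.

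**Theorem 4.1.** *(i) Let $\eta\in(0,\frac12)$ be irrational. For almost every $\nu_+\in(0,\eta)$,*

$$
\limsup_{k\to\infty}\left(\frac{\|\partial_\eta^k\phi\|_{L^\infty(\mathbb R)}}{(k!)^2}\right)^{1/k}>0. \tag{4.2}
$$

*Consequently, for almost every $u_+\in(0,\frac1{2\lambda})$, the map $u_-\mapsto\phi\in L^\infty(\mathbb R)$ is Gevrey of order $2$ on $(u_+,\frac1\lambda-u_+)$, and of an order $\sigma<2$ on no subinterval.*

*(ii) For $u_+=0$, the map $u_-\mapsto\phi\in L^\infty(\mathbb R)$ is Gevrey of order $2$ on $(0,\frac1\lambda)$ and analytic on no subinterval.*

The proof shows that more regularity in $\eta$ would make $\phi$ entire in $\xi$, and that this is impossible at $\nu_+=0$.

### 4.1 Two preparatory lemmas

**Lemma 4.2.** *Let $F_k$ be holomorphic maps from a domain $\Omega\subset\mathbb C$ to a Banach space, with $\|F_k\|\le C^{N_k}$ and $N_k\to\infty$. If $\|F_k\|^{1/N_k}\to0$ on a subset of positive length of a line, then this holds at every point of $\Omega$.*

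*Proof.* The functions $N_k^{-1}\log\|F_k\|$ are subharmonic and uniformly bounded above. By Egorov's theorem they tend to $-\infty$ uniformly on a compact set of positive length. Such a set is nonpolar, so the two-constants theorem [16, §4.3] gives the claim. ∎

Let $\Psi(\tau)=\int_{\mathbb R}\phi'(\xi)e^{-i\tau\xi}\,d\xi$. Consider the property

$$
|\Psi(\tau)|^{1/\tau}\to0\qquad(\tau\to+\infty). \tag{4.3}
$$

**Lemma 4.3.** *If $\nu_+=0$, then (4.3) fails.*

*Proof.* Suppose that it holds. Since $\Psi(-\tau)=\overline{\Psi(\tau)}$, Fourier inversion shows that $\phi'$ is entire and bounded on every horizontal strip. The same is then true of $\phi$.

Here $P(\xi-\eta)=P(\xi)+\eta\phi(\xi)^2$, with $P\ge0$ and $P(+\infty)=0$. For real $\xi$ this gives

$$
0\le\phi(\xi+1)\le P(\xi)=\eta\sum_{k\ge1}\phi(\xi+k\eta)^2 .
$$

Thus the bounded function $M(x)=\sup_{\xi\ge x}e^{\alpha_+\xi}\phi(\xi)$ satisfies $M(x+1)\le Ce^{-\alpha_+x}M(x)^2$. It follows that $M\to0$, and that $M(x+1)\le M(x)^2$ for large $x$. Hence $\phi(x)=O(\exp(-c2^x))$.

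The function $w\mapsto\phi(2\log w)$ is therefore bounded and holomorphic for $\operatorname{Re}w>0$. On the positive axis it is $O(\exp(-cw^{2\log2}))$, which decays faster than every exponential. By the Phragmén–Lindelöf principle [18, §5.8], such a function vanishes identically. This contradicts $\phi(-\infty)=1$. ∎

### 4.2 The tails

Assume now that $\nu_+>0$. We treat the two tails together by setting

$$
v(\xi)=1-\phi(\xi),\quad(\vartheta,\nu)=(\eta,\nu_-),\qquad\text{or}\qquad v(\xi)=\phi(-\xi),\quad(\vartheta,\nu)=(1-\eta,1-\nu_+).
$$

In both cases $0<\vartheta<\nu<1$, $v(-\infty)=0$, and (4.1) becomes

$$
v(\xi-\vartheta)-(1-\nu)v(\xi)-\nu v(\xi-1)=g[v](\xi):=\kappa\big(v(\xi)^2-v(\xi-1)^2\big). \tag{4.4}
$$

The symbol of the left side is $\Lambda(\mu)=e^{-\vartheta\mu}-(1-\nu)-\nu e^{-\mu}$. On the real axis, $e^{\vartheta\mu}\Lambda(\mu)$ is strictly concave, has slope $\nu-\vartheta>0$ at its zero $\mu=0$, and tends to $-\infty$ as $\mu\to+\infty$. So $\Lambda$ has exactly one positive zero $\mu_0$, and $\Lambda'(\mu_0)<0$. At the given parameters, the exponents admissible for this tail are exactly those in $(0,\mu_0)$.

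For complex $\mu$ with $x=\operatorname{Re}\mu$,

$$
|\Lambda(\mu)|\ge\Lambda(x)>0\quad(0<x<\mu_0),\qquad|\Lambda'(\mu)|\ge-\Lambda'(x)>0\quad(x\ge\mu_0). \tag{4.5}
$$

The last inequality holds because $-\Lambda'(x)=\vartheta e^{-\vartheta x}-\nu e^{-x}$ changes sign only once.

**Lemma 4.4.** *Fix $\eta\in(0,\frac12)$. For all small $\nu_+>0$ and for both tails, there is $\mu_1\in(\mu_0,2\mu_0)$ with*

$$
e^{-\vartheta\mu_1}+\nu e^{-\mu_1}<1-\nu. \tag{4.6}
$$

*Proof.* We first check that

$$
\big((1-\nu)/3\big)^{\vartheta}>(1-\nu)(1+\nu/3). \tag{4.7}
$$

For the right tail, the two sides have orders $\nu_+^{1-\eta}$ and $\nu_+$. For the left tail, by continuity it suffices to take $\nu_+=0$, so that $\vartheta=\nu/2$. Then (4.7) follows from

$$
-(1-\tfrac\nu2)\log(1-\nu)\ge\nu>\tfrac\nu2\log3+\log(1+\tfrac\nu3).
$$

Inequality (4.7) says that $\Lambda(\log\frac3{1-\nu})>0$. Hence $b:=e^{-\mu_0}<(1-\nu)/3$. Using $e^{-\vartheta\mu_0}=1-\nu+\nu b$, we obtain

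$$
e^{-2\vartheta\mu_0}+\nu e^{-2\mu_0}-(1-\nu)=\nu\big[(1+\nu)b^2+2(1-\nu)b-(1-\nu)\big]<0 .
$$

Any $\mu_1$ slightly below $2\mu_0$ will do. ∎

**Lemma 4.5.** *Suppose that (4.6) holds and that the limit superior in (4.2) is zero. For every $Y$ there is $X$ such that $v$ has a bounded holomorphic extension to $\{\operatorname{Re}\xi<-X,\ |\operatorname{Im}\xi|<Y\}$.*

*Proof.* Choose a number $\alpha$ with $\mu_1/2<\alpha<\mu_0$, and let $\Sigma=\{\alpha/4\le\operatorname{Re}\mu\le\mu_1\}$. Condition (4.6) also holds with a slightly smaller $\mu_1$. So the zeros of $\Lambda$ in $\Sigma$ stay a positive distance from the right edge, and $|\Lambda|\ge c$ on both edges.

By (4.5) and the boundedness of $\Lambda''$, these zeros have $\operatorname{Re}\mu\ge\mu_0$, satisfy $|\Lambda'|\ge c$, and are uniformly separated. By Rouché's theorem, $|\Lambda|$ can be small in $\Sigma$ only near a zero. Hence $|\Lambda|\ge c$ on horizontal cross-sections of $\Sigma$ at arbitrarily large positive and negative heights.

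*Step 1: Laplace transforms.* Write $g=g[v]$ and $\hat v(\mu)=\int_{\mathbb R}e^{-\mu\xi}v(\xi)\,d\xi$. Apply Theorem 3.3 on a small box about the given parameters. With Leibniz' rule it gives, on $S_\rho$,

$$
|\partial_\eta^kv|\le C^{k+1}(k!)^2\min(1,e^{\alpha\operatorname{Re}\xi}),\qquad|\partial_\eta^kg|\le C^{k+1}(k!)^2\min(1,e^{2\alpha\operatorname{Re}\xi}). \tag{4.8}
$$

Thus $\Lambda\hat v=\hat g$ for $0<\operatorname{Re}\mu<\alpha$. Moving the line of integration to $\operatorname{Im}\xi=\pm\rho$ gives

$$
|\partial_\eta^k\hat g(\mu)|\le C^{k+1}(k!)^2e^{-\rho|\operatorname{Im}\mu|}\qquad(\mu\in\Sigma). \tag{4.9}
$$

*Step 2: the values of $\hat g$ at the zeros.* Put $F_k=\Lambda^{k+1}\partial_\eta^k(\hat g/\Lambda)$, which is holomorphic on $\Sigma$. Since $\vartheta$ and $\nu$ are affine in $\eta$, we have $|\partial_\eta^i\Lambda|\le C^{i+1}(1+|\mu|)^i$. The $i$-th Taylor coefficient of $1/\Lambda$ in $\eta$ is a sum of at most $2^i$ terms, indexed by the compositions of $i$. This yields

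$$
|\Lambda^{i+1}\partial_\eta^i(1/\Lambda)|\le C^{i+1}\,i!\,(1+|\mu|)^i .
$$

Also $(1+|\mu|)^ie^{-\rho|\operatorname{Im}\mu|}\le C^{i+1}i!$ on $\Sigma$. By (4.9) and Leibniz' rule, $|F_k|\le C^{k+1}(k!)^2$ on $\Sigma$.

On the left edge, $F_k=\Lambda^{k+1}\widehat{\partial_\eta^kv}$. The geometric mean of the hypothesis and (4.8) gives, for real $\xi$,

$$
|\partial_\eta^kv|\le\epsilon_k^k(k!)^2\min(1,e^{\alpha\xi/2}),
$$

where $\epsilon_k$ denotes a sequence tending to zero. Hence $|F_k|\le\epsilon_k^k(k!)^2$ on the left edge, with a new $\epsilon_k\to0$. By the three-lines theorem, a bound of the same form holds uniformly at all zeros of $\Lambda$ in $\Sigma$.

At such a zero,

$$
F_k=(-1)^kk!\,(\partial_\eta\Lambda)^k\,\hat g,\qquad\partial_\eta\Lambda=\mp\mu e^{-\vartheta\mu}+O(1).
$$

For large $|\mu|$ we obtain $|\hat g(\mu)|\le\epsilon_k^k\,k!/(c|\mu|)^k$. Taking $k=\lfloor|\mu|\rfloor$ shows that $|\hat g(\mu)|^{1/|\mu|}\to0$ along the zeros. Consequently

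$$
E(\xi)=-\sum_{\mu\in\Sigma,\ \Lambda(\mu)=0}\frac{\hat g(\mu)}{\Lambda'(\mu)}\,e^{\mu\xi}
$$

is entire, and $|E(\xi)|\le C_Ye^{\mu_0\operatorname{Re}\xi}$ for $\operatorname{Re}\xi\le0$ and $|\operatorname{Im}\xi|\le Y$.

*Step 3: continuation.* Invert the Laplace transform on the left edge of $\Sigma$, and move the contour to the right edge. There (4.6) allows us to expand $1/\Lambda$ in a geometric series. On the real axis we obtain

$$
v=E+\Gamma g[v],\qquad\Gamma=-\frac1{1-\nu}\sum_{n\ge0}B^n,\qquad Bw(\xi)=\frac{w(\xi-\vartheta)-\nu w(\xi-1)}{1-\nu}. \tag{4.10}
$$

The operator $B$ uses only values to the left of $\xi$. By (4.6), it contracts the supremum norm with weight $e^{-2\alpha\operatorname{Re}\xi}$.

Consider holomorphic functions on the half-strip in the statement, with the norm $\sup e^{-\alpha\operatorname{Re}\xi}|w|$. On the unit ball, the map $w\mapsto\Gamma g[w]$ vanishes at $0$ and has Lipschitz constant $O(e^{-\alpha X})$. Moreover $\|E\|\le C_Ye^{-(\mu_0-\alpha)X}$. For large $X$, (4.10) therefore has a unique solution in this ball.

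The same argument applies to continuous functions on $(-\infty,-X)$. For large $X$, the function $v$ lies in that unit ball, since it decays with an admissible exponent larger than $\alpha$. So the holomorphic solution extends $v$. ∎

### 4.3 From the tails to the whole profile

**Lemma 4.6.** *Suppose that $\eta$ is irrational and that the conclusion of Lemma 4.5 holds for both tails. Then $\phi$ is entire and satisfies (4.3).*

*Proof.* Suppose that the widest strip $\{|\operatorname{Im}\xi|<\rho_*\}$ in which $\phi$ is holomorphic has finite width. Let $\mathcal S$ be the set of points on the line $\operatorname{Im}\xi=\rho_*$ across which $\phi$ does not extend. The hypothesis on the tails makes $\mathcal S$ compact. It is nonempty, since otherwise compactness and the symmetry $\phi(\bar\xi)=\overline{\phi(\xi)}$ would give a wider strip.

By (4.1), if $\xi_0\in\mathcal S$, then $\xi_0+\eta\in\mathcal S$ or $\xi_0+\eta-1\in\mathcal S$. Since $\eta$ is irrational, $\mathcal S$ is infinite.

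On the other hand, we claim that at each point $\xi_0$ of the line, the germ of $\phi$ from below satisfies a monic polynomial equation with coefficients holomorphic at $\xi_0$. This is trivial far to the left. Equation (4.1) reads

$$
\kappa\phi(\xi)^2-(1-\nu_+)\phi(\xi)+\phi(\xi-\eta)-G(\phi(\xi-1))=0,
$$

with $\kappa\ne0$ and $G$ a polynomial. Integral dependence is transitive, so the claim at $\xi_0-\eta$ and $\xi_0-1$ implies it at $\xi_0$. It therefore holds on the whole line.

The minimal polynomial of the germ over the meromorphic germs at $\xi_0$ has a discriminant that is not identically zero. Its roots are thus simple and locally holomorphic in a punctured disc about $\xi_0$. Hence $\xi_0$ is not an accumulation point of $\mathcal S$. So $\mathcal S$ is finite, a contradiction.

Thus $\phi$ is entire. It is bounded on each horizontal strip because its tails are. Theorem 3.3(b) and the three-circles theorem, applied to circles with real centers, show that $\phi'$ decays exponentially in each such strip. Moving the contour in $\Psi$ to $\operatorname{Im}\xi=-Y$ gives $|\Psi(\tau)|\le C_Ye^{-Y\tau}$ for every $Y$. This is (4.3). ∎

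### 4.4 Proof of Theorem 4.1

The assertions of Gevrey order $2$ follow from Theorem 3.3(b).

*Proof of (i).* Suppose that (4.2) fails on a set of $\nu_+$ of positive measure. By Theorem 3.3(c), Lemma 4.2 applies to the maps $\nu_+\mapsto\partial_\eta^k\phi/(k!)^2\in L^\infty(\mathbb R)$ near every interval $[0,\bar\nu]$ with $\bar\nu<\eta$. So (4.2) fails for every $\nu_+\in[0,\eta)$. Lemmas 4.4–4.6 then give (4.3) for all small $\nu_+>0$.

By Theorem 3.3(c) again, $\Psi(\tau)$ is holomorphic in $\nu_+$ near $[0,\bar\nu]$ and bounded uniformly in real $\tau$. Apply Lemma 4.2 along any sequence $\tau_k\to+\infty$. It gives (4.3) at $\nu_+=0$, contradicting Lemma 4.3.

By Fubini's theorem, for almost every $u_+$, (4.2) holds for almost every $u_-$ in the stated range. This excludes Gevrey order $\sigma<2$ on any interval.

*Proof of (ii).* Suppose that $\eta\mapsto\phi\in L^\infty(\mathbb R)$ is analytic near a compact interval, with $\nu_+=0$. Expand it in Chebyshev polynomials on that interval, with coefficients $c_k(\xi)$.

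For some $\gamma>0$ we have $|c_k|\le Ce^{-\gamma k}$ on $\mathbb R$. For $k\ge1$, Theorem 3.3(b) gives $|c_k|\le Cw_\alpha$ on $S_\rho$. The three-lines theorem, followed by a geometric mean, yields

$$
|c_k|\le Ce^{-\gamma k/4}w_\alpha^{1/2}\qquad\text{on }S_{\rho/2}.
$$

So $\phi$ extends holomorphically to $\eta$ in a small disc $\Omega$ centered on the real axis, with $|\phi-H|\le Cw_\alpha^{1/2}$ on $S_{\rho/2}\times\Omega$. By the identity theorem, (4.1) remains valid whenever $\xi$ and $\xi-\eta$ lie in $S_{\rho/2}$.

Take $\eta\in\Omega$ with $\operatorname{Im}\eta>0$. Since $G$ is a polynomial, (4.1) extends $\phi$ downward by $\operatorname{Im}\eta$ and preserves the exponential decay of $\phi-H$. Repeating this reaches any depth, so (4.3) holds for such $\eta$. Lemma 4.2 then gives (4.3) for all $\eta\in\Omega$, including the real ones. This contradicts Lemma 4.3. ∎

**Remark 4.7.** The loss of analyticity is caused by the time step. For $u_+=0$, the semi-discrete upwind scheme is invariant under $U(t)\mapsto zU(zt)$, so its normalized profile does not depend on $u_-$ at all.

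**Remark 4.8.** The lower bound cannot hold for every analytic flux. For Lax's linearizable flux $\lambda f(u)=\log(1-b+be^u)$ with $0<b<1$ [12], and the states $(z,0)$, the upwind scheme has the analytic fixed point $P=z^{-1}\log(1+e^{-z\xi})$. Our proof uses that the flux is a polynomial.

## 5 Network size

Gevrey regularity is weaker than analyticity, but it is enough for very small networks.

**Theorem 5.1.** *Assume (A1)–(A3). For $h,\delta\in(0,\frac12)$ there is a $\tanh$ network $\mathcal N(t,x,\omega)$ with three hidden layers and at most*

$$
C\log^{3m+2}\frac1{h\delta}
$$

*neurons such that $|\mathcal N_j^n-U_j^n|\le h\delta$ for all $\omega$ and all mesh points in the loss. In particular $\mathcal L(\mathcal N)\le C\delta$. The constant does not depend on $h$, $\delta$, $s$ or the law of $\omega$.*

We use two classical facts.

- *Jackson's theorem* [7, Chapter 7], applied in each variable. Suppose the pure derivatives of order $K$ of a function on a box are bounded by $M$. For $N\ge4K$, the function is then within $C(C/N)^KM$ of a polynomial of degree at most $N$ in each variable.
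- *Mhaskar's construction* [15]. A polynomial of degree at most $N_i$ in the $i$-th variable is a locally uniform limit of one-hidden-layer $\tanh$ networks with $\prod_i(N_i+1)$ neurons.

*Proof.* Let $K=\lceil C_0\log(1/(h\delta))\rceil$ with $C_0$ large. It suffices to reach an error $Ce^{-cK}$.

*Late times.* Take a small admissible pair with both entries equal to $\alpha$, and put $\Phi=u_++[u]\phi$. For $n\ge K$, Theorem 3.3(a) gives $|U_j^n-\Phi(j-n\eta;z)|\le Cq^K$. Set

$$
\zeta=\tanh\frac{\alpha\xi}{2K},\qquad F(\zeta,z)=\Phi(\xi;z).
$$

For real $\xi$ we have $e^{-\alpha|\xi|}\le(1-|\zeta|)^K$. The disc of radius $c(1-|\zeta|)/K$ about $\zeta$ corresponds to points within $\rho$ of $\xi$. On that disc, $F$ differs from one of the end states by at most $C(1-|\zeta|)^K$. Cauchy's estimate gives

$$
|\partial_\zeta^KF|\le CK!\,(K/c)^K\le(CK^2)^K .
$$

Theorem 3.3(b) gives the same bound for each $\partial_{z_i}^KF$. So $F$ is within $Ce^{-K}$ of a polynomial $\Pi(\zeta,z)$ of degree $O(K^2)$ in each variable.

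*Early times.* Let $z_0\in Z$, let $z$ be complex, and put

$$
e_n=\sup_j\Big|\sum_{i>j}\big(V_i^n(z)-V_i^n(z_0)\big)\Big|.
$$

By (A2), the linearization of the summed scheme at $z_0$ is an average. Thus $e_0=0$ and $e_{n+1}\le e_n+C(e_n^2+|z-z_0|)$ while $e_n$ is small. Induction gives $e_n\le2Cn|z-z_0|$ for $n\le K$ and $|z-z_0|\le c/K^2$.

For $n<K$, Cauchy's estimate therefore bounds the derivatives of $U_j^n$ of order $K$ in $z$ by $(CK^3)^K$. So $U_j^n$ is within $Ce^{-K}$ of a polynomial $\Pi_{n,j}(z)$ of degree $O(K^3)$ in each variable. Only $|j|\le K$ is needed, because $U_j^n=u_-$ for $j\le-K$ and $U_j^n=u_+$ for $j\ge K$.

*Assembly.* Let $\chi=\mathbf 1_{\{n\ge K\}}$ and $\bar n=\min(n,K)$, and let $\bar j$ be $j$ clipped to $[-K,K]$. Let $\ell_i$ and $\tilde\ell_l$ be the Lagrange polynomials on $\{0,\dots,K\}$ and $\{-K,\dots,K\}$. Then

$$
\chi\,\Pi(\zeta,z)+\sum_{0\le i<K}\ \sum_{|l|\le K}\ell_i(\bar n)\,\tilde\ell_l(\bar j)\,\Pi_{i,l}(z) \tag{5.1}
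$$

is within $Ce^{-cK}$ of $U_j^n$ when $\xi=j-n\eta(z)$. We may replace $\eta$ by a polynomial $\tilde\eta$ of degree $O(K)$ with $|\eta-\tilde\eta|\le he^{-K}$. This costs $Ce^{-K}$, since $n\le C/h$ and $\Phi$ is Lipschitz in $\xi$.

The variables $n$, $j$ and $z$ are affine functions of the inputs. The first layer computes $z$ and $j-n\tilde\eta(z)$ with $O(K^m)$ neurons. It also computes $\chi$, $\bar n$ and $\bar j$ at the mesh points with $O(K)$ steep neurons. The second layer computes $\zeta$ and passes on the other quantities. The third evaluates the two polynomials in (5.1) with $O(K^{2m+2})$ and $O(K^{3m+2})$ neurons.

Each layer can be made arbitrarily accurate without increasing its width. Choosing the layers from the last to the first gives the required error. Finally, $\mathcal R_j^n[U]=0$ and $\hat f$ is locally Lipschitz, so $|\mathcal R_j^n[\mathcal N]|\le C\delta$. ∎

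**Remark 5.2.** The theorem concerns existence. It does not bound the weights or guarantee that training finds the network, and we do not claim that the exponent $3m+2$ is optimal.

## 6 Conclusions

We have measured the smoothness on which the D2GM rests, uniformly in the mesh size. In its own frame, a discrete shock is analytic in space and Gevrey of order two in the random data. For the upwind scheme and Burgers' equation this order is exact for almost every right state. The regularity suffices for networks of fixed depth and polylogarithmic size to make the discrete loss small.

Some questions remain. For the particular right state $u_+=0$ we have excluded analyticity, but not the Gevrey orders strictly between one and two. Our results concern a single scalar shock and piecewise constant elements. Interacting waves and higher order elements, for which the comparison principle is unavailable, will need further ideas.
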